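# Decoupling Bi-Parameterized Continuous Recourse at Logarithmic Cost, via Convex Majorants of Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage stochastic min-max or min-min program with bi-parameterized recourse, one decision changes the second-stage costs and right-hand side at once. We ask what it costs to separate the two effects, that is, to write the expected recourse function as a difference of two convex functions. Suppose the recourse is continuous, its primal and dual sensitivities are at most $L$, and the first-stage set has diameter $D$ in $\mathbb R^n$. We show that accuracy $\varepsilon$ is attainable with Lipschitz constants $O(n^2L\log(2n+LD/\varepsilon))$, whereas existing regularizations give constants of order $L^2D/\varepsilon$. The logarithm is optimal already for $n=1$, and a power of $n$ is unavoidable. For rational linear recourse that is finite near the convex hull of the first-stage set, we obtain an exact decomposition whose constants are $L$ times a polynomial in the input length. The proofs rest on a general theorem: for every monotone map $m$ from $\mathbb R^n$ into a compact convex set $K$, there is a convex function $h$ with subgradients in $nK$ such that $\nabla h-m$ is monotone. The factor $n$ is optimal up to a factor of two. Consequently, the points where a monotone operator on $\mathbb R^n$ is multivalued lie on countably many difference-of-convex hypersurfaces. These are existence results, and we do not give an algorithm that is polynomial in $n$.

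**Key words:** Stochastic programs, Bi-parameterized recourse, Difference-of-convex functions, Monotone operators, Interdiction problems

## 1 Introduction

Most decomposition methods for two-stage stochastic programs let the first-stage decision enter the second stage in one place only. Kang and Bansal (2025) study *bi-parameterized two-stage stochastic programs* (BTSPs), in which it enters in two. With continuous second-stage variables, a BTSP reads

$$\min_{x\in X}\{c^\top x+g(x)\},\qquad g(x):=\sum_{\omega\in\Omega}p(\omega)Q(x,\omega), \tag{1}$$

$$Q(x,\omega):=\min/\max\big\{q(\omega)^\top y+x^\top G(\omega)y:\ W(\omega)y=r(\omega)-T(\omega)x,\ y\in\mathbb R^{n_2}_+\big\}. \tag{2}$$

The set $X\subset\mathbb R^n$ is bounded and may carry integrality restrictions. The sense of (2) distinguishes the *min-min* problem from the *min-max* problem.

A scenario with $G(\omega)=0$ or $T(\omega)=0$ is *single-parameterized*, and its recourse function is convex or concave. A model built from such scenarios therefore has a difference-of-convex (dc) objective. We ask how much more a bi-parameterized model can express.

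Every Lipschitz function on $X$ is a uniform limit of dc functions, so the question concerns the size of the two parts. Define the *decoupling constant* $\Lambda_\varepsilon(g)$ as the infimum of all $\Lambda$ for which there are convex $\Lambda$-Lipschitz functions $h_1,h_2$ on $\operatorname{conv}X$ with

$$|g-(h_1-h_2)|\le\varepsilon\quad\text{on }X.$$

This constant plays the role of a penalty parameter. It also bounds the number of linear cuts needed to represent each part.

The structure available to us is one inequality. The primal and dual solutions of (2) give vectors $a(x)$ and $b(x)$, which we call the *sensitivities*, such that

$$g(x)\ge g(z)+\big(a(z)+b(x)\big)^\top(x-z)\qquad\text{for all }x,z\in X. \tag{3}$$

With $b=0$ this is the subgradient inequality, and with $a=0$ it is the supergradient inequality. Every difference of Lipschitz convex functions satisfies (3). The converse fails.

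**Example 1.** On $[0,1]$, let $g(x)=\sum_{j\ge0}4^{-j}\cos(2^jx)$. On an interval of length $\ell$, the mean of $g'$ differs from the average of its two endpoint values by at most
$$\sum_{j\ge0}\min\{2^{1-j},\,2^j\ell^2/12\}\le2\ell.$$
This is (3) with $a=g'/2+2x$ and $b=g'/2-2x$. However, $g'$ is a Weierstrass function and is nowhere differentiable (Hardy 1916). It has unbounded variation on every interval, so $g$ is not dc on any interval. $\blacksquare$

For binary $x$, Kang and Bansal (2025) decouple exactly: they move $x$ from the constraints to the objective by a linear penalty. For continuous $x$, Nouiehed et al. (2019) show that bi-parameterized linear and convex quadratic recourse functions are dc. Their decomposition is assembled from all the quadratic pieces, which can be exponentially numerous.

Liu et al. (2020) and Li and Cui (2024) therefore regularize first. They use the fact that $g$ is *implicitly convex-concave*, meaning that it is the diagonal of a convex-concave function (Cui and Pang 2021). If the sensitivities are at most $L$ and $X$ has diameter $D$, the partial Moreau envelope of Li and Cui gives

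$$\Lambda_\varepsilon(g)=O(L+L^2D/\varepsilon). \tag{4}$$

The same bound holds for every $L$-Lipschitz function, and we know of no earlier improvement that uses the recourse structure. The effect of the choice of decomposition on cutting-plane methods is studied, for smooth functions, by Pirani (2026).

### 1.1 Applications of the Decoupling Results

Our approximation result uses only (3). By Lemma 2 below, it covers the following models, all discussed by Kang and Bansal (2025). Here $Q^s$ denotes a convex single-parameterized recourse function, and each function $F$ is assumed to be finite and Lipschitz on $\operatorname{conv}X\times\operatorname{conv}X$.

- **Network interdiction.** Suppose an interdictor changes both the rewards and the capacities of a linear flow problem. Up to a small error, the model equals one with two scenarios, the first with reward interdiction only and the second with right-hand-side interdiction only (Corollary 8). The new scenarios are linear programs but need not be flow problems.
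- **Decision-dependent probabilities.** If $p(\cdot,\omega)$ is affine, the objective is the diagonal of $F(x,z)=\sum_\omega p(z,\omega)Q^s(x,\omega)$.
- **Decision-dependent ambiguity.** If the ambiguity set $\mathcal P(\cdot)$ has a convex graph, the objective is the diagonal of $F(x,z)=\max_{p\in\mathcal P(z)}\sum_\omega p(\omega)Q^s(x,\omega)$.

### 1.2 Contributions and Organization of this Paper

Under (3), we replace the factor $LD/\varepsilon$ in (4) by $n^2\log(2n+LD/\varepsilon)$ (Theorem 7). We prove a matching lower bound in $\varepsilon$ (Theorem 10). Thus the worst-case decoupling constant has order $L\log(LD/\varepsilon)$ in every fixed dimension. For linear recourse that is finite near $\operatorname{conv}X$, we also bound the exact constant $\Lambda_0(g)$ (Theorem 9).

The main obstacle is that (3) measures curvature by the monotone map $a-b$, which need not be a gradient. Theorem 3 shows that every bounded monotone map on $\mathbb R^n$ is dominated by the gradient of a Lipschitz convex function. Asplund (1970) studied the opposite order, in which a gradient is extracted from a monotone operator.

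Theorem 3 also has a consequence outside stochastic programming. The kinks of a convex function lie on countably many dc hypersurfaces (Zajíček 1979). For the multivalued points of a monotone operator, Zajíček (1978) obtained Lipschitz hypersurfaces, and Veselý (1986) added a one-dimensional form of the dc property; see also Alberti and Ambrosio (1999). Corollary 4 gives dc hypersurfaces in every finite dimension. We are not aware of an earlier proof for $n\ge3$.

Section 2 presents the domination theorem. Sections 3 and 4 derive the approximate and the exact decoupling. Section 5 gives lower bounds, and Section 6 concludes. Proofs are collected in Appendix A.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty and has diameter at most $D>0$. Inequality (3) holds with $\|a(x)\|,\|b(x)\|\le L$ for all $x\in X$, where $L>0$.

**Notation:** Norms are Euclidean or spectral, and $C$ denotes absolute constants. The second difference of $\phi$ is $\Delta_v\phi(x):=\phi(x+v)+\phi(x-v)-2\phi(x)$. A map $m$ is *monotone* if $(m(x)-m(z))^\top(x-z)\ge0$ for all $x,z$. A set-valued operator is monotone if this holds for all choices of its values.

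## 2 A Convex Majorant for Monotone Maps

### 2.1 A Saddle Formulation

We first identify the sensitivities of (2).

**Proposition 1.** *Suppose (2) has a finite value for all $x\in X$ and $\omega\in\Omega$. Let $y(x,\omega)$ and $\pi(x,\omega)$ be optimal primal and dual solutions. For the min-max problem, (3) holds with*
$$a(x)=\sum_\omega p(\omega)G(\omega)y(x,\omega),\qquad b(x)=-\sum_\omega p(\omega)T(\omega)^\top\pi(x,\omega).$$
*For the min-min problem, it holds with $a$ and $b$ exchanged.*

The next lemma shows that (3) loses no information. Its formula is a version of the Lagrangian dual of Kang and Bansal (2025) and of the saddle cuts of Baucke et al. (2018).

**Lemma 2.** *Under Assumption 1, let $P$ be the closed convex hull of $b(X)$. For $x,z\in\mathbb R^n$, set*
$$F(x,z)=\min_{\lambda\in P}\ \sup_{s\in X}\ \big\{g(s)+a(s)^\top(x-s)+\lambda^\top(z-s)\big\}.$$

*(a) $F$ is convex in $x$, concave in $z$, and $L$-Lipschitz in each argument. Moreover, $F(x,x)=g(x)$ on $X$.*

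*(b) Conversely, let $Y$ be convex, and let a function on $Y\times Y$ be convex-concave and $L$-Lipschitz in each argument. Then its diagonal satisfies (3) on $Y$ with bound $L$.*

*(c) If $X$ is finite, then $x\mapsto F(x,x)$ is the recourse function of a one-scenario problem (2), of either sense, with sensitivities at most $L$.*

Put $w=a+b$ and $m=a-b$. Writing (3) for both $(x,z)$ and $(z,x)$ gives the equivalent form

$$\Big|g(x)-g(z)-\tfrac12\big(w(x)+w(z)\big)^\top(x-z)\Big|\le\tfrac12\big(m(x)-m(z)\big)^\top(x-z). \tag{5}$$

Hence $m$ is monotone, and it bounds the error of the trapezoid rule for $g$. It is the restriction to the diagonal of the monotone operator of a saddle function (Rockafellar 1970).

### 2.2 The Domination Theorem

We say that a convex function $h:\mathbb R^n\to\mathbb R$ *dominates* a monotone map $m:\mathbb R^n\to\mathbb R^n$ if, for all $x,v\in\mathbb R^n$, the function

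$$t\ \mapsto\ h(x+tv)-\int_0^tv^\top m(x+sv)\,ds \tag{6}$$

is convex. Then $\nabla h-m$ is monotone on the set where $\nabla h$ exists. For smooth data, domination means $\nabla^2h\succeq\frac12(\nabla m+\nabla m^\top)$.

**Theorem 3.** *Let $K\subset\mathbb R^n$ be compact and convex. Every monotone map $m:\mathbb R^n\to K$ is dominated by a convex function all of whose subgradients lie in $nK$.*

To construct $h$, we solve a regularized form of the equation $\operatorname{div}m(\nabla u)=n$ on a neighborhood of $K$, and we take $n$ times the convex conjugate of $u$. The skew part of $\nabla m$ drops out of the equation because $\nabla^2u$ is symmetric. Where $u$ touches its convex envelope, the equation bounds $\nabla^2u$ from above, which bounds the curvature of the conjugate from below. The use of an elliptic equation on its contact set goes back to Alexandrov, Bakelman and Pucci; compare Alvarez et al. (1997) and Cabré (2008).

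A *dc surface of codimension $k$* is the graph, in some linear coordinates, of a map $\mathbb R^{n-k}\to\mathbb R^k$ with dc components. Zajíček (1979) proved that for a finite convex function $h$ on $\mathbb R^n$, countably many such surfaces cover the set $\{x:\dim\partial h(x)\ge k\}$.

**Corollary 4.** *Let $M$ be any set-valued monotone operator on $\mathbb R^n$, and let $1\le k\le n$. The points $x$ at which the affine hull of $M(x)$ has dimension at least $k$ are covered by countably many dc surfaces of codimension $k$. Under Assumption 1, the interior points of $X$ at which $g$ is not differentiable are covered by countably many dc hypersurfaces.*

## 3 An Approximate Decoupling for BTSPs

Inequality (5) controls third differences of $g$, whereas a dc decomposition requires control of second differences. We pass from one to the other by summing over scales. Each scale is paid for by one smoothing of the dominating function. The smoothing is a logarithmic Laplace transform, as in the entropic barrier of Bubeck and Eldan (2015).

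**Lemma 5.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and suppose the domain of its conjugate $h^*$ has nonempty interior. For each $\delta>0$ there is a smooth convex $\Lambda$-Lipschitz function $h_\delta$ such that, for all $x$ and $v$,*
$$\Delta_vh(x)>\delta\quad\Longrightarrow\quad v^\top\nabla^2h_\delta(x)v\ge\frac{\delta}{16n}.$$

**Lemma 6.** *Suppose (3) holds on all of $\mathbb R^n$ with bound $L$. Let $x_0\in\mathbb R^n$, let $J\ge2$ be an integer, and put $t=2^{-J}D$. There exist*

- *a convex $3nL$-Lipschitz function $h$ that dominates $a-b$, and*
- *a smooth convex function $H$ with $\|\nabla H(x)\|\le Cn^2L(J+\log 2n)$ whenever $\|x-x_0\|\le D$,*

*such that for all $x\in\mathbb R^n$ and all unit vectors $v$,*
$$|\Delta_{tv}g(x)|+2\Delta_{tv}h(x)\le t^2\,v^\top\nabla^2H(x)v. \tag{7}$$

Applying Lemma 6 to a slightly smoothed $g$ gives our main result on BTSPs.

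**Theorem 7.** *Under Assumption 1, for every $\varepsilon>0$,*
$$\Lambda_\varepsilon(g)\le Cn^2L\log\Big(2n+\frac{LD}{\varepsilon}\Big).$$

The number of scenarios and the size of the recourse problems enter only through $L$. In terms of models, the theorem reads as follows.

**Corollary 8.** *Under Assumption 1, let $\Lambda$ be the bound in Theorem 7. There is a linear problem (1)–(2), of either sense, with two scenarios and the following properties. One scenario has $T=0$ and the other has $G=0$. The expected recourse function is within $2\varepsilon$ of $g$ on $X$. Each scenario has $O\big((1+2\sqrt{\Lambda D/\varepsilon})^n\big)$ variables and constraints.*

For fixed $n$, $L$ and $D$, this size is $O((\varepsilon^{-1}\log\varepsilon^{-1})^{n/2})$. The same construction with (4) gives $O(\varepsilon^{-n})$.

**Remark 1.** The result extends to conditional value-at-risk (CVaR) of a bi-parameterized recourse. Suppose every scenario satisfies Assumption 1, and decouple each one as $h_1(\cdot,\omega)-h_2(\cdot,\omega)$. The known identity (see Nouiehed et al. 2019)
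$$\operatorname{CVaR}_\alpha(h_1-h_2)=\min_\eta\Big\{\eta+\frac{\mathbb E\max\{h_1-\eta,\,h_2\}}{1-\alpha}\Big\}-\frac{\mathbb E\,h_2}{1-\alpha}$$
has two convex terms. Since CVaR is 1-Lipschitz in the supremum norm, Theorem 7 holds for it with an extra factor $1/(1-\alpha)$. $\blacksquare$

## 4 An Exact Decoupling for Linear Recourse

For linear recourse, $g$ is piecewise quadratic. The sum over scales can then stop at a scale determined by the data, and the dominating function absorbs the kinks.

Assume that each $W(\omega)$ has full row rank. Let $\Gamma$ be the largest value of $2\|G_B(\omega)W_B(\omega)^{-1}T(\omega)\|$ over all scenarios $\omega$ and bases $B$, where the subscript selects the basic columns.

**Theorem 9.** *Let $X$ have diameter at most $D$. Suppose that (2) is finite, with sensitivities at most $L$, at all points within distance $\rho>0$ of $\operatorname{conv}X$. Then*
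$$\Lambda_0(g)\le Cn^2L\Big(n_2+\log\Big(2n+|\Omega|+\frac{\Gamma D}{L}+\frac D\rho\Big)\Big).$$

Suppose the data are rational, and count $L$, $D$ and $\rho$ as part of the input. Then $\Lambda_0(g)/L$ is bounded by a polynomial in the input length, even when $g$ has exponentially many pieces with exponentially large Hessians.

## 5 Lower Bounds

Both factors in Theorem 7 are needed, even for linear recourse.

**Theorem 10.** *There are absolute constants $c_0,\varepsilon_0>0$ such that each of the following statements holds for some one-scenario problem (2), of either sense, with sensitivities at most $1$.*

*(a) Given $0<\varepsilon\le\varepsilon_0$ and $X=[0,1]$, we have $\Lambda_\varepsilon(g)\ge c_0\log(1/\varepsilon)$.*

*(b) Given $0<\varepsilon\le1/4$ and $X$ the unit ball of $\mathbb R^n$, we have $\Lambda_\varepsilon(g)\ge\sqrt k/4$, where $k=\min\{n,\lfloor(4\varepsilon)^{-2}\rfloor\}$.*

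Part (a) extends to every dimension by ignoring the other coordinates. Part (b) shows that (4) is optimal among bounds that do not depend on the dimension. The factor in Theorem 3 also has the right order.

**Proposition 11.** *Let $K=\{\xi\in\mathbb R^n:\sum_i|\xi_i|\le2\}$. There is a monotone map $m:\mathbb R^n\to K$ such that, if $h$ dominates $m$ and has all its subgradients in $\lambda K$, then $\lambda\ge n/2$.*

**Remark 2.** Theorem 7 does not extend to integer recourse with continuous first-stage variables in the constraints. Let $\ell=8\varepsilon$ be the reciprocal of an integer. The 1-Lipschitz function $g(x)=\min\{|x-\ell y|:y\in\mathbb Z\}$ has second difference $-\ell$, with step $\ell/2$, in the middle of each of its $1/\ell$ periods in $[0,1]$. The corresponding second differences of $h_2$ are at least $\ell/2$ each, and their sum is at most $\ell\Lambda$. Hence $\Lambda_\varepsilon(g)\ge1/(16\varepsilon)$. $\blacksquare$

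## 6 Conclusion

Inequality (3), which describes bi-parameterized continuous recourse, admits more than dc functions. In fixed dimension, the excess is exactly one logarithm in the Lipschitz constants. The reason is that a bounded monotone map has no more curvature than some convex function, up to a factor of the dimension.

Two questions remain open. The dependence on $n$ in Theorem 7 lies between $\sqrt n$ and $n^2$, up to logarithms. We also do not know whether the convex parts in Theorem 9 can be chosen so that they can be evaluated in polynomial time.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix a scenario and omit $\omega$. In the min-max problem, let $y$ be primal optimal at $z$ and let $\pi$ be dual optimal at $x$. Since $W^\top\pi\ge q+G^\top x$ and $y\ge0$,
$$Q(z)+(Gy)^\top(x-z)=(q+G^\top x)^\top y\le\pi^\top(r-Tz)=Q(x)+\pi^\top T(x-z).$$
This is (3) for the scenario. In the min-min problem the inequality is reversed, and exchanging $x$ and $z$ gives (3). Averaging over scenarios completes the proof. $\square$

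### A.2 Proof of Lemma 2

(a) By (3), $g$ is $2L$-Lipschitz on the bounded set $X$, so $F$ is finite. For fixed $z$, the supremum is jointly convex in $(x,\lambda)$, so $F$ is convex in $x$. For fixed $x$, $F$ is a minimum of affine functions of $z$. The Lipschitz bounds follow from $\|a(s)\|,\|\lambda\|\le L$. For $x\in X$, the choice $s=x$ gives $F(x,x)\ge g(x)$. The choice $\lambda=b(x)$ and (3) give the reverse inequality.

(b) Call the function $F$. At $(x,x)$, choose a subgradient $a(x)$ in the first argument and a supergradient $b(x)$ in the second, both of norm at most $L$. Then
$$F(z,z)+a(z)^\top(x-z)\le F(x,z)\le F(x,x)+b(x)^\top(z-x).$$

(c) The set $P$ is a polytope, and
$$F(x,x)=\min\big\{\theta+x^\top\lambda:\ \lambda\in P,\ \ \theta+s^\top\lambda\ge g(s)+a(s)^\top(x-s)\ \ \forall s\in X\big\}.$$
In standard form, this is a min-min instance of (2). One sensitivity is $\lambda$. The other is a convex combination of the vectors $a(s)$, because the dual multipliers of the constraints indexed by $s$ sum to one. The dual program is a min-max instance with the same value and sensitivities. $\square$

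### A.3 Proof of Theorem 3

We use the following standard result.

> Let $U\subset\mathbb R^n$ be bounded, open and convex, and let $\kappa>0$. Let $m$ be smooth, bounded and monotone, with bounded derivative. Then there is $u\in C^\infty(U)\cap C(\overline U)$ with
> $$\operatorname{div}\big(\kappa\nabla u+m(\nabla u)\big)=n\ \text{ in }U,\qquad u=0\ \text{ on }\partial U. \tag{8}$$

A weak solution in $H^1_0(U)$ exists because the operator is Lipschitz and strongly monotone. Its difference quotients solve uniformly elliptic linear equations, so interior smoothness follows from the De Giorgi–Nash theorem and Schauder theory. Continuity at the boundary follows by viewing $m(\nabla u)$ as a bounded datum in a Poisson equation. See Gilbarg and Trudinger (2001, Theorems 8.24 and 8.29, and Chapter 6).

Adding a constant to $m$ or a linear function to $h$ does not affect domination. We may therefore assume $0\in K$. In Steps 1–3, we also assume that $m$ is smooth with bounded derivative. We fix $\eta>0$ and let $U$ be the open $\eta$-neighborhood of $K$.

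Let $u_\kappa$ solve (8), and put
$$S(x)=\kappa I+\tfrac12\big(\nabla m(x)+\nabla m(x)^\top\big)\succ0.$$
Since $\nabla^2u_\kappa$ is symmetric, (8) says that

$$\operatorname{tr}\big(S(\nabla u_\kappa)\,\nabla^2u_\kappa\big)=n\quad\text{in }U. \tag{9}$$

*Step 1: $\min u_\kappa\to-\infty$ as $\kappa\to0$.* Let $j$ be the gauge of $U$, and choose $\theta\in(0,1)$ with $j\le\theta$ on $K$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\theta]$ and to $0$ near $1$. Put $\phi=\chi\circ j$.

For $y\in K$ we have $y^\top\nabla j\le j(y)\le\theta$ almost everywhere. Also, $\{j\le s\}$ has volume $s^n|U|$. Hence
$$\int_U\max_{y\in K}(-y^\top\nabla\phi)\le n|U|\int_\theta^1|\chi'(s)|\,\theta s^{n-1}ds<n|U|\int_\theta^1|\chi'(s)|\,s^n\,ds=n\int_U\phi .$$
Mollifying $\phi$ preserves the right side and, by Jensen's inequality, does not increase the left side. So we may take $\phi\in C_c^\infty(U)$, with the right side exceeding the left by some $c_1>0$ that is independent of $\kappa$.

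Testing (8) against $\phi$ gives
$$\kappa\int_Uu_\kappa\operatorname{tr}(\nabla^2\phi)=n\int_U\phi+\int_Um(\nabla u_\kappa)^\top\nabla\phi\ \ge\ c_1 .$$
Thus $\max|u_\kappa|\to\infty$. By (9), $u_\kappa$ has no interior maximum, so $u_\kappa\le0$. This proves the claim.

*Step 2: curvature of the conjugate.* Define
$$h_\kappa(x)=n\max_{\xi\in\overline U}\{\xi^\top x-u_\kappa(\xi)\},\qquad R_\kappa=\frac{-\min u_\kappa}{\operatorname{diam}U}.$$
The function $h_\kappa$ is convex, with subgradients in $n\overline U$.

Let $\|x\|<R_\kappa$. A minimizer of $u_\kappa$ then gives a larger value than any boundary point, so a maximizer $\xi$ lies in $U$. Hence $\nabla u_\kappa(\xi)=x$ and $A:=\nabla^2u_\kappa(\xi)\succeq0$. Write $S=S(x)$. By (9), the positive semidefinite matrix $S^{1/2}AS^{1/2}$ has trace $n$, so it is at most $nI$.

Given $v$, put $\zeta=Sv/n$. Then
$$\zeta^\top v=\frac{v^\top Sv}{n},\qquad \zeta^\top A\zeta\le\frac{v^\top Sv}{n}.$$
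Using the points $\xi\pm t\zeta$ in the definition of $h_\kappa(x\pm tv)$, we obtain, as $t\to0$,
$$\Delta_{tv}h_\kappa(x)\ge nt^2\big(2\zeta^\top v-\zeta^\top A\zeta\big)+o(t^2)\ge t^2v^\top Sv+o(t^2)\ge t^2v^\top\nabla m(x)v+o(t^2).$$

So on every segment in the ball $\|x\|<R_\kappa$, the function (6) built from $h_\kappa$ has a nonnegative lower symmetric second derivative at each point. A continuous function with this property is convex, by Schwarz's theorem.

*Step 3: the limit $\kappa\to0$.* The functions $h_\kappa-h_\kappa(0)$ are uniformly Lipschitz, so a subsequence converges locally uniformly. By Step 1, $R_\kappa\to\infty$. The limit therefore dominates $m$ on all of $\mathbb R^n$, and its subgradients lie in $n\overline U$.

*Step 4: general $m$.* A monotone map is continuous almost everywhere, so it can be mollified. Let $m_\eta$ be its mollification at radius $\eta$. This map is smooth and monotone, has bounded derivative, and takes values in $K$. Steps 1–3 give a function that dominates $m_\eta$, vanishes at $0$, and has subgradients within distance $n\eta$ of $nK$. Along a sequence $\eta\to0$, these functions converge locally uniformly to a convex $h$ with subgradients in $nK$.

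It remains to pass to the limit in the integral in (6). Fix $x$ and $v$, and put $\mu(s)=v^\top m(x+sv)$, which is nondecreasing. Let $\tau>0$. Comparing points within distance $\eta$ of $x+sv$ with the points $x+(s\pm\tau)v$, monotonicity gives
$$\mu(s-\tau)-\frac{\eta\operatorname{diam}K}{\tau}\le v^\top m_\eta(x+sv)\le\mu(s+\tau)+\frac{\eta\operatorname{diam}K}{\tau}.$$
So $v^\top m_\eta(x+sv)\to\mu(s)$ at every continuity point of $\mu$. By bounded convergence, (6) is a pointwise limit of convex functions. $\square$

### A.4 Proof of Corollary 4

We use the extension theorem of Debrunner and Flor (1964), combined with Zorn's lemma. It states that for compact convex $K$, every monotone subset of $\mathbb R^n\times K$ is contained in a monotone subset of $\mathbb R^n\times K$ whose domain is $\mathbb R^n$.

For $j\ge1$, keep only the values of $M$ of norm at most $j$, extend in this way, and take a selection $m_j$. Let $h_j$ be an $nj$-Lipschitz convex function that dominates $m_j$, with $h_j(0)=0$. Put $h=\sum_j2^{-j}h_j$.

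Let $\xi,\xi'\in M(x)$ have norm at most $j$. By monotonicity, $s\mapsto v^\top m_j(x+sv)$ jumps by at least $|v^\top(\xi-\xi')|$ at $s=0$. So does the derivative of $s\mapsto h_j(x+sv)$. Hence every $v$ orthogonal to $\partial h(x)-\partial h(x)$ is orthogonal to $M(x)-M(x)$. Thus $\dim\partial h(x)\ge\dim M(x)$, and Zajíček's theorem gives the first claim.

For the second claim, take $F$ from Lemma 2. Let $M(x)$ be the set of all differences $a-b$, where $a$ is a subgradient of $F(\cdot,x)$ at $x$ and $b$ is a supergradient of $F(x,\cdot)$ at $x$. By (5), $M$ is monotone. If $M(x)$ is a singleton, then $a$ and $b$ are unique at $x$. All selections are then continuous at $x$, since they are bounded and $F$ is continuous. Now (5) shows that $g$ is differentiable at $x$. $\square$

### A.5 Proof of Lemma 5

Put $\tau=\delta/(4n)$ and
$$h_\delta(x)=\tau\log\int\exp\big((\xi^\top x-h^*(\xi))/\tau\big)\,d\xi .$$
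The domain of $h^*$ has positive volume and lies in the ball of radius $\Lambda$, and $h^*\ge-h(0)$. Hence $h_\delta$ is finite and smooth.

Fix $x$, and put $\psi(\xi)=h^*(\xi)-\xi^\top x+h(x)\ge0$. Let $Z$ have density proportional to $e^{-\psi/\tau}$, and let $\bar\xi$ be its mean. Then
$$\nabla h_\delta(x)=\bar\xi,\qquad v^\top\nabla^2h_\delta(x)v=\sigma^2/\tau,\quad\text{where }\sigma^2=\operatorname{Var}(v^\top Z).$$
In particular, $h_\delta$ is convex and $\Lambda$-Lipschitz.

Take $\xi_0$ in the domain of $h^*$. Put $\theta=1/(n+1+\psi(\xi_0)/\tau)$ and $Z'=(1-\theta)Z+\theta\xi_0$. Since $\psi$ is convex and nonnegative, $\psi((1-\theta)\xi+\theta\xi_0)\le\psi(\xi)+\theta\psi(\xi_0)$. The ratio of the density of $Z'$ to that of $Z$ is therefore at most
$$(1-\theta)^{-n}e^{\theta\psi(\xi_0)/\tau}\le\exp\Big(\frac{\theta}{1-\theta}\Big(n+\frac{\psi(\xi_0)}{\tau}\Big)\Big)=e .$$
By the Cauchy–Schwarz inequality,
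$$\theta\,|v^\top(\xi_0-\bar\xi)|=|\mathbb E\,v^\top(Z'-\bar\xi)|\le\sqrt e\,\sigma\le2\sigma .$$

Suppose $\sigma\le\tau/2$. Then $|v^\top(\xi_0-\bar\xi)|\le(n+1)\tau+\psi(\xi_0)$ for all $\xi_0$. Since $h=h^{**}$,
$$h(x\pm v)-h(x)\mp v^\top\bar\xi=\sup_{\xi_0}\big\{\pm v^\top(\xi_0-\bar\xi)-\psi(\xi_0)\big\}\le(n+1)\tau .$$
Adding the two inequalities gives $\Delta_vh(x)\le2(n+1)\tau\le\delta$. Thus $\Delta_vh(x)>\delta$ forces $\sigma^2/\tau>\tau/4=\delta/(16n)$. $\square$

### A.6 Proof of Lemma 6

The map $m=a-b$ is monotone, with $\|m\|\le2L$. Take a dominating function from Theorem 3 and add $L\|x\|$. The result $h$ dominates $m$, is $3nL$-Lipschitz, and satisfies the hypothesis of Lemma 5.

Fix $x$ and a unit vector $v$. Put $\gamma(s)=g(x+sv)$ and $\mu(s)=v^\top m(x+sv)$.

*Step 1: third differences.* Let $s_0<s_1<s_2<s_3$ have equal spacing $\ell$. Write $[i,k]$ for the slope of $\gamma$ between $s_i$ and $s_k$. By (5), this slope differs from the average of $v^\top w$ at the two endpoints by at most $\frac12(\mu(s_k)-\mu(s_i))$.

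In the combination $[0,1]+[2,3]-[1,2]-[0,3]$, the values of $w$ cancel, and the errors add up to at most $\mu(s_3)-\mu(s_0)$. The combination equals $2/(3\ell)$ times the third difference of $\gamma$. Therefore

$$|\gamma(s_3)-3\gamma(s_2)+3\gamma(s_1)-\gamma(s_0)|\le\tfrac32\,\ell\,\big(\mu(s_3)-\mu(s_0)\big). \tag{10}$$

*Step 2: summing over scales.* This step is the argument behind Marchaud's inequality. The quantity $\Delta_{2\ell v}g(x)-4\Delta_{\ell v}g(x)$ is the difference of two third differences inside $[-2\ell,2\ell]$. By (10), its absolute value is at most $3\ell(\mu(2\ell)-\mu(-2\ell))$. Domination gives
$$\Delta_{4\ell v}h(x)\ge\int_0^{4\ell}\big(\mu(s)-\mu(-s)\big)ds\ge2\ell\big(\mu(2\ell)-\mu(-2\ell)\big).$$
Hence
$$\Big|\frac{\Delta_{2\ell v}g(x)}{(2\ell)^2}-\frac{\Delta_{\ell v}g(x)}{\ell^2}\Big|\le6\,\frac{\Delta_{4\ell v}h(x)}{(4\ell)^2}.$$

Put $t_j=2^{-j}D$ and $\beta_j=\Delta_{t_jv}h(x)$. Since $g$ is $2L$-Lipschitz, $|\Delta_{t_1v}g(x)|/t_1^2\le8L/D$. We sum the last display over $\ell=t_2,\dots,t_J$, which uses only $\beta_0,\dots,\beta_{J-2}$. Adding the term for $\beta_J$ gives

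$$\frac{|\Delta_{tv}g(x)|+2\Delta_{tv}h(x)}{t^2}\le\frac{8L}{D}+6\sum_{j=0}^{J}\frac{\beta_j}{t_j^2}. \tag{11}$$

*Step 3: one smoothing per level.* Let $I=2J+\lceil\log_26n\rceil$, and put $\delta_i=2^i4^{-J}LD$ for $0\le i<I$. The terms with $\beta_j\le\delta_0$ contribute at most $4L/(3D)$ to the sum in (11).

Every other $\beta_j$ lies in one of the intervals $(\delta_i,2\delta_i]$, because $\beta_j\le6nLD$. Convexity of $h$ gives $\beta_j\ge2\beta_{j+1}$, so each interval contains at most one of them. For such a term, Lemma 5 applied to the vector $t_jv$ gives
$$\beta_j/t_j^2\le32n\,v^\top\nabla^2h_{\delta_i}(x)v.$$
Hence (7) holds with
$$H(x)=\frac{8L}{D}\|x-x_0\|^2+192n\sum_{i=0}^{I-1}h_{\delta_i}(x),$$
which does not depend on the line chosen. Finally, $\|\nabla H(x)\|\le16L+576n^2LI$ when $\|x-x_0\|\le D$. $\square$

### A.7 Proof of Theorem 7

Extend $g$ to $\mathbb R^n$ as the diagonal of the function $F$ in Lemma 2. Let $Z$ be a standard Gaussian vector, and put
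$$\sigma=\frac{\varepsilon}{2L\sqrt n},\qquad \tilde g(x)=\mathbb E\,g(x+\sigma Z).$$
Since $g$ is $2L$-Lipschitz, $|\tilde g-g|\le\varepsilon$. The function $\tilde g$ is the diagonal of $\mathbb E\,F(x+\sigma Z,z+\sigma Z)$. By Lemma 2(b), it satisfies (3) on $\mathbb R^n$ with bound $L$.

For a unit vector $v$, Gaussian integration by parts gives
$$|\partial_v^3\tilde g(x)|=\sigma^{-2}\big|\mathbb E\big[\partial_vg(x+\sigma Z)\big((v^\top Z)^2-1\big)\big]\big|\le4L/\sigma^2 .$$

Fix $x_0\in X$. Apply Lemma 6 to $\tilde g$, with the least $J\ge2$ such that $t\le\sigma^2/D$. Then $J=O(\log(2n+LD/\varepsilon))$. By Taylor's formula and (7),
$$|v^\top\nabla^2\tilde g(x)v|\le\frac{|\Delta_{tv}\tilde g(x)|}{t^2}+\frac{4Lt}{3\sigma^2}\le v^\top\nabla^2H(x)v+\frac{2L}{D}.$$
So $h_2=H+(L/D)\|x-x_0\|^2$ and $h_1=h_2+\tilde g$ are convex. Their gradients obey the stated bound on $\operatorname{conv}X$, and $h_1-h_2=\tilde g$. $\square$

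### A.8 Proof of Corollary 8

We use the classical packing argument for polyhedral approximation (Dudley 1974). Let $h$ be one of the smooth functions $h_1,h_2$ from A.7. The points
$$\frac{\Lambda}{D}(x-x_0)+\nabla h(x),\qquad x\in X,$$
lie in a ball of radius $2\Lambda$.Choose a maximal subset with pairwise distances greater than $2\sqrt{\varepsilon\Lambda/D}$, and let $x_1,x_2,\dots$ be corresponding points of $X$. There are at most $(1+2\sqrt{\Lambda D/\varepsilon})^n$ of them. For each $x\in X$, maximality and the inequality $\xi^\top\zeta\le\|\xi+\zeta\|^2/4$ give an index $i$ with
$$0\le h(x)-h(x_i)-\nabla h(x_i)^\top(x-x_i)\le(\nabla h(x)-\nabla h(x_i))^\top(x-x_i)\le\varepsilon .$$
Hence $g$ is within $2\varepsilon$ of $\max_i\ell_i-\max_i\ell_i'$ on $X$, for affine functions $\ell_i$ and $\ell_i'$.

A function $\max_i\ell_i(x)$ has two representations:
$$\max\Big\{\sum_iy_i\ell_i(x):\ y\ge0,\ \sum_iy_i=1\Big\}=\min\{\theta:\ \theta\ge\ell_i(x)\ \ \forall i\}.$$
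The first has $T=0$ and the second has $G=0$. For a min-max problem, use the first for $\max_i\ell_i$ and the negative of the second for $-\max_i\ell_i'$. For a min-min problem, do the opposite. Give each scenario probability $1/2$ and double its objective. $\square$

### A.9 Proof of Theorem 9

Let $V$ and $V'$ be the open neighborhoods of $\operatorname{conv}X$ of radii $\rho$ and $\rho/2$.

*The pieces of $g$.* For each scenario and basis, the basic values and reduced costs are $n_2$ affine functions of $x$. The zero sets of the nonconstant ones form at most $N:=|\Omega|\,n_22^{n_2}$ distinct hyperplanes. Write $\nu_i$ for their unit normals and $d_i$ for the signed distances to them.

On each open cell that these hyperplanes cut from $V$, each scenario has a basis that is optimal throughout. So $g$ is quadratic on the cell, with Hessian of norm at most $\Gamma$. By (3), $g$ is continuous on $V$.

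*The decomposition.* Extend $g$ from $V$ to $\mathbb R^n$ by Lemma 2, and fix $x_0\in X$. Apply Lemma 6 with the least $J\ge2$ such that
$$t\le\rho/2\qquad\text{and}\qquad4\Gamma^2N^2Dt\le L^2 .$$
Let $\phi$ be the $C^1$ function with $\phi(0)=\phi'(0)=0$ whose second derivative is the indicator of $(-t,t)$. Define
$$h_2=2h+\widehat H,\qquad \widehat H(x)=H(x)+\frac{L}{2D}\|x-x_0\|^2+\frac{4\Gamma^2ND}{L}\sum_i\phi(d_i(x)).$$
The last term is $L$-Lipschitz, by the choice of $t$. So $h_2$ and $h_2+g$ have the stated Lipschitz constant on $\operatorname{conv}X$.

It remains to show that $h_2+g$ is convex on $V'$. By continuity, it suffices to consider lines that lie in no hyperplane and meet at most one hyperplane at each point. Define $\gamma$ and $\mu$ along such a line as in A.6. Inside $V$, the function $\gamma$ is piecewise quadratic.

*Kinks.* Suppose $\gamma'$ jumps by $j_s$ at $s$. Apply (10) to $s-\ell,\,s,\,s+\ell,\,s+2\ell$. The third difference is $-j_s\ell+O(\ell^2)$, so letting $\ell\to0$ gives
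$$|j_s|\le\tfrac32\big(\mu(s+)-\mu(s-)\big).$$
By domination, the derivative of $2h$ along the line jumps by at least $|j_s|$ at $s$.

*Curvature.* Let $x\in V'$ be a point of the line inside a cell, and place it at $s=0$. Then
$$\Delta_{tv}g(x)=\int_{-t}^t(t-|s|)\,\gamma''(s)\,ds+\sum_{|s|<t}(t-|s|)\,j_s .$$
By the previous paragraph, the sum has absolute value at most $2\Delta_{tv}h(x)$.

Suppose the line crosses hyperplane $i$ at some $|s|<t$. Then $|d_i(x)|<t$. The two adjacent quadratics agree on the hyperplane. So the difference $E$ of their Hessians vanishes as a quadratic form on $\nu_i^\perp$, and $\|E\|\le2\Gamma$. Writing $\bar v$ for the projection of $v$ onto $\nu_i^\perp$, the jump in $\gamma''$ satisfies
$$|v^\top Ev|=|\nu_i^\top v|\;|\nu_i^\top E(v+\bar v)|\le4\Gamma|\nu_i^\top v|\le\frac{L}{ND}+\frac{4\Gamma^2ND}{L}(\nu_i^\top v)^2 .$$
Each hyperplane is crossed at most once. Using (7), we conclude that
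$$|\gamma''(0)|\le\frac{|\Delta_{tv}g(x)|+2\Delta_{tv}h(x)}{t^2}+\frac LD+\frac{4\Gamma^2ND}{L}\sum_{i:\,|d_i(x)|<t}(\nu_i^\top v)^2\le v^\top\nabla^2\widehat H(x)v$$
for almost every $x$ on the line in $V'$.

Along the line, $2h$ thus covers the atoms of the second derivative of $g$, and $\widehat H$ covers its density. Hence $h_1=h_2+g$ is convex. $\square$

### A.10 Proof of Theorem 10

In each part, we construct data that satisfy (3) and prove a lower bound that uses only finitely many values of $g$. Lemma 2(c) then supplies a problem (2) with those values.

**(a)** We use a 4-adic martingale in the manner of Kahane (1969), and the reverse maximal inequality of Stein (1969).

*Construction.* Divide $[0,1]$ into $4^k$ equal intervals, said to be of level $k$. Put $\varphi_0=1$. On the four quarters of each level-$k$ interval, let $\varphi_{k+1}$ equal $\varphi_k$ times $1,\frac32,\frac12,1$, respectively. Put $d_k=\varphi_{k+1}-\varphi_k$.

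Fix a large integer $N$ and signs $\sigma_0,\dots,\sigma_{N-1}$. Define
$$\psi_k=\sum_{j<k}\sigma_jd_j,\qquad w_k(x)=\int_0^x\psi_k,\qquad g(x)=\int_0^xw_N .$$
Let $\nu$ be the probability measure with density $\varphi_N$. For $k\le N$, we have two facts.

(i) On adjacent level-$k$ intervals, the values of $\varphi_k$ are within a factor $3$ of each other, and $\psi_k$ and $\varphi_k$ have jumps of the same absolute size. Indeed, the common endpoint first appears at some level $j+1$. Near it, $d_i$ is constant for $i<j$ and zero for $i>j$.

(ii) On a level-$k$ interval $I$, we have $|w_N-w_k|\le\nu(I)$. Indeed, $|w_{j+1}-w_j|\le\nu(I')/8$ on a level-$j$ interval $I'$, and each quarter of $I'$ has mass at most $\frac38\nu(I')$. In particular, $|w_N|\le1$.

*Verification of (5).* Let $s<t$. Let $k$ be the least level such that $[s,t]$ contains a level-$k$ interval, or $k=N$ if no level up to $N$ has this property. Then $[s,t]$ is covered by at most eight consecutive level-$k$ intervals. Let $\alpha$ be the least value of $\varphi_k$ on them. Then
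$$\nu([s,t])\ge\alpha(t-s)/8 .$$

By (i), $\varphi_k\le C\alpha$ on these intervals, and $\psi_k$ varies by at most $C\alpha$ on them. So $w_k$ is within $C\alpha(t-s)$ of an affine function on $[s,t]$. The same holds for $w_N$: if $k<N$, use (ii) and $4^{-k}\le t-s$. Thus, for an absolute constant $C_1$,
$$\Big|\frac{g(t)-g(s)}{t-s}-\frac{w_N(s)+w_N(t)}2\Big|\le C_1\,\nu([s,t]).$$
This is (5) with $a(x)=w_N(x)/2+C_1\nu([0,x])$ and $b(x)=w_N(x)/2-C_1\nu([0,x])$. Both are bounded by $C_1+1$.

*Choice of signs.* Under $\nu$, the ratios $\varphi_{k+1}/\varphi_k$ for $k<N$ are independent. They equal $1,\frac32,\frac12$ with probabilities $\frac12,\frac38,\frac18$, so their mean natural logarithm exceeds $0.06$. By the law of large numbers, $\nu(\varphi_{N-1}\ge e^{N/20})\ge\frac12$ for large $N$.

For $1\le\lambda\le e^{N/20}$, let $E_\lambda=\{\max_{k<N}\varphi_k\ge\lambda\}$. On this set, let $\tau$ be the first index with $\varphi_\tau\ge\lambda$. Then $\varphi_\tau\le\frac32\lambda$, so
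$$\tfrac12\le\nu(E_\lambda)=\int_{E_\lambda}\varphi_\tau\le\tfrac32\lambda\,|E_\lambda| .$$
On half of $E_\lambda$ we have $|d_\tau|\ge\lambda/2$. Hence the set $\{\max_{k<N}|d_k|\ge\lambda/2\}$ has length at least $1/(6\lambda)$. Integrating in $\lambda$ gives $\int\max_{k<N}|d_k|\ge N/240$.

For independent uniform signs, Jensen's inequality gives $\mathbb E|\psi_N|\ge\max_{k<N}|d_k|$ pointwise. Some choice of signs therefore has $\int|\psi_N|\ge N/240$.

*The bound.* Put $\ell=4^{-N}$. At the midpoint of each level-$N$ interval, $\Delta_{\ell/2}g=\psi_N\ell^2/4$. For a convex $\Lambda$-Lipschitz function, the corresponding second differences are nonnegative and sum to at most $\ell\Lambda$. If $|g-(h_1-h_2)|\le\ell^2$ at the endpoints and midpoints, summing over the $1/\ell$ intervals gives
$$\frac\ell4\int|\psi_N|\le2\ell\Lambda+4\ell .$$
So $\Lambda\ge N/1920-2$. To finish, divide $g$ by $C_1+1$, and take the largest $N$ with $(C_1+1)\varepsilon\le16^{-N}$.

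**(b)** We use a dyadic tree, a device that Cepedello Boiso (1998) applied to dc approximation in Banach spaces. Put $\ell=k^{-1/2}$, so that $\varepsilon\le\ell/4$. For $0\le j\le k$, the nodes of depth $j$ are the points
$$x=\ell(\sigma_1,\dots,\sigma_j,0,\dots,0),\qquad\sigma_i=\pm1 .$$
At such a node, set $a(x)=-b(x)=\sigma_je_j$, with $a=b=0$ at the root. Set $g(x)=\ell$ for odd $j$ and $g(x)=0$ for even $j$.

For any nodes $x$ and $z$, we have $a(x)^\top(x-z)\ge0$, and this quantity equals $\ell$ if $x$ is deeper than $z$. Hence $(a(x)-a(z))^\top(x-z)\ge|g(x)-g(z)|$, which is (3).

At each node of depth less than $k$, the second difference of $g$ across its two children is $\pm2\ell$. So that of $h_1+h_2$ is at least $2\ell-4\varepsilon\ge\ell$. The average of $h_1+h_2$ therefore grows by at least $\ell/2$ from each depth to the next. The leaves have norm one, so $2\Lambda\ge k\ell/2=\sqrt k/2$. $\square$

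### A.11 Proof of Proposition 11

For $1\le k\le n$, signs $\sigma_i$, and $0<s\le1$, define
$$m(\sigma_1,\dots,\sigma_{k-1},s\sigma_k,0,\dots,0)=\sigma_ke_k+(1-s)\sigma_{k-1}e_{k-1}\in K .$$
The last term is omitted for $k=1$.

Consider two such points $x$ and $x'$, with parameters $(k,s)$ and $(k',s')$, where $k'\le k$. A sign disagreement in a coordinate can only increase that coordinate's contribution to $(m(x)-m(x'))^\top(x-x')$. When all signs agree, this product equals

- $0$ if $k'=k$,
- $ss'$ if $k'=k-1$, and
- $s'$ if $k'\le k-2$.

So $m$ is monotone. By the extension theorem quoted in A.4, it extends to a monotone map $\mathbb R^n\to K$.

Let $h$ dominate $m$. By (6), the function $t\mapsto h(\sigma_1,\dots,\sigma_{k-1},t,0,\dots,0)-|t|$ is convex on $[-1,1]$. Thus the average of $h$ at $t=\pm1$ exceeds its value at $t=0$ by at least $1$. Summing over $k$, the average of $h$ over $\{\pm1\}^n$ is at least $h(0)+n$.

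If all subgradients of $h$ lie in $\lambda K$, then $h\le h(0)+2\lambda$ on $\{\pm1\}^n$. Hence $\lambda\ge n/2$. $\square$
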